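# On Testing Parametric Models for Monotone and Concave Frontier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A production frontier is often fitted by a Cobb–Douglas or a translog formula, although little more than monotonicity and concavity is known about it. We ask how small an error in such a formula can be detected. The firms have one output and $d$ inputs and are observed without noise. Their density is unknown, bounded away from zero at the frontier, and lies in a given Hölder class of order $\beta$ in the output direction. Errors are measured in $L^1$ over an interior region. For regular parametric models that are curved in $r$ directions and flat in the others, we find the minimax separation rate against monotone concave alternatives, up to constant factors, for all $d$, $r$ and $\beta$. The rate does not depend on $d$. If $\beta\ge r/4$ it is $n^{-(r+4)/(2r+4)}$, which is always faster than $n^{-1/2}$. Below this threshold the rate is slower, and its exponent goes through infinitely many phase transitions as $\beta$ decreases to zero. We also propose a test based on two counts obtained from the data envelopment analysis (DEA) estimator. It keeps its level at every sample size when the inefficiency densities are nonincreasing. For the translog model with at most four inputs and Lipschitz densities, it attains the optimal rate.

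*AMS 2020 subject classification.* Primary 62G10; secondary 62C20, 62G20, 62P20.

*Key words.* Data envelopment analysis, density support, frontier function, minimax separation rate, moment matching, specification test.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from a density $f$ on
$$\Psi=\{(x,y)\mid x\in[0,1]^d,\ y\le g(x)\},$$
where $g$ is concave and nondecreasing in each coordinate. Both $f$ and $g$ are unknown. We wish to test whether $g$ belongs to a given parametric family $\mathcal G_0$.

In productivity analysis $X_i$ and $Y_i$ are the inputs and the output of a firm, usually in logarithms. The function $g$ is the production frontier, and $U_i=g(X_i)-Y_i$ is the inefficiency of the firm. The Cobb–Douglas model takes $g$ to be affine, and the translog model takes it to be quadratic. Any error in the formula passes directly into the reported inefficiencies.

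The usual nonparametric competitor is the *data envelopment analysis* (DEA) estimator, whose rate of convergence is $n^{-2/(d+2)}$; see Korostelev, Simar and Tsybakov (1995). Gijbels, Mammen, Park and Simar (1999) found its limit distribution for $d=1$. They fitted the two parametric models to data on electric utilities, judged the fits informally against pointwise confidence intervals, and proposed testing as a subject for further research. Their intervals have width of order $n^{-2/3}$ and need estimates of the density and of the curvature.

In this paper we determine what tests can achieve. With one input and a Lipschitz density, departures of size $n^{-5/6}$ from the translog model and of size $n^{-1}$ from the Cobb–Douglas model can be detected, and these orders are best possible. In general the rate depends on two numbers: the rank $r$ of the curvature under the null hypothesis and the smoothness $\beta$ of the density. The unknown density does not affect the rate if $\beta\ge r/4$. For smaller $\beta$, fluctuations of the density can imitate dents in the frontier. The optimal test then uses U-statistics whose order grows without bound as $\beta\to0$.

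We also give a simple test that estimates neither the density nor the curvature. It reflects the gap between the parametric and the DEA frontier in the latter, and compares the number of firms in the reflected region with the number of DEA-efficient firms. A change of variables shows that it is valid in finite samples when the inefficiency densities are nonincreasing, as assumed by Banker (1993).

The closest earlier result is that of Reiß and Wahl (2019). They tested a simple hypothesis about the boundary curve of a Poisson process with known intensity. For Hölder alternatives of order $s\le1$ they obtained the $L^1$ separation rate $n^{-(s+1/2)/(s+1)}$, which formally gives $n^{-5/6}$ at $s=2$. For $r=d$, our rate in the smooth regime equals the rate for estimating the volume of a convex body in $\mathbb R^{d+1}$ from uniform data; see Gayraud (1997) and Baldin and Reiß (2016). Kampf and Meister (2023) test linearity in univariate boundary regression, and Guo, Li, McAleer and Wong (2017) test functional form in stochastic frontier models. The DEA tests of Kneip, Simar and Wilson (2016) concern nonparametric hypotheses and compare bias corrected means, with a norming of at most $\sqrt n$. We know of no earlier minimax theory for testing a parametric frontier when the density is an unknown function.

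Our results are restricted to one output and to densities that jump at the frontier. They give rates, not sharp constants.

Section 2 states the minimax results. The finite sample test is presented in Section 3, and all proofs are in Section 4.

## 2 The Main Results

### 2.1 The testing problem

Put $I=[0,1]^d$. Let $\mathcal G$ be the set of concave nondecreasing functions on $I$ with $|g|\le K$. Fix a closed cube $J$ of positive volume in the interior of $I$, and write $\|h\|=\int_J|h|$. For a null model $\mathcal G_0\subset\mathcal G$, the size of a misspecification is
$$\operatorname{dist}(g,\mathcal G_0)=\inf_{q\in\mathcal G_0}\|g-q\|.$$
Up to the factor $|J|$, this is the smallest mean absolute error over $J$ in the inefficiencies that the model can achieve.

Let $p(x,u)=f(x,g(x)-u)$ be the density of $(X_i,U_i)$. Fix $\beta>0$, and let $\ell$ be the largest integer smaller than $\beta$. The Hölder norm of a function on $[0,\infty)$ is the maximum of the supremum norms of its derivatives of orders $0,\dots,\ell$ and the Hölder constant of order $\beta-\ell$ of its $\ell$th derivative. Fix $0<a<1<L$. The class $\mathcal P_\beta$ consists of the densities $p$ such that, for all $x$, $p(x,0)\ge a$ and $p(x,\cdot)$ has Hölder norm at most $L$. No smoothness in $x$ is required.

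We use three assumptions on $\mathcal G_0$, with a constant $K_0$ and an integer $0\le r\le d$.

**(A1)** For $q,q'\in\mathcal G_0$, the supremum norm and the Lipschitz constant of $q-q'$ on $I$ are at most $K_0\|q-q'\|$.

**(A2)** Each $q\in\mathcal G_0$ is twice continuously differentiable, and $-\nabla^2q\le K_0\Pi$ on $I$ for an orthogonal projection $\Pi=\Pi_q$ of rank $r$.

**(A3)** Some $g_0\in\mathcal G_0$ has $\sup|g_0|<K$ and $-\nabla^2g_0\ge K_0^{-1}\Pi_{g_0}$ on $I$.

Assumption (A1) expresses that the model is parametric. It holds for any family of polynomials of bounded degree, by equivalence of norms. Assumptions (A2) and (A3) say that the model is curved in exactly $r$ directions.

For a possibly randomized test $\phi$ define
$$R_n(\phi,\rho)=\sup_{g\in\mathcal G_0,\ p\in\mathcal P_\beta}E\phi\ +\sup_{g\in\mathcal G,\ \operatorname{dist}(g,\mathcal G_0)\ge\rho,\ p\in\mathcal P_\beta}E(1-\phi).$$

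### 2.2 The separation rate

Define
$$\kappa^*=\frac{r+4}{2r+4},\qquad \kappa_k=\frac{2(k+1)(1+k\beta)}{k(4\beta+r+2)+2},\quad k=1,2,\dots,$$
and
$$\rho_n=n^{-\kappa},\qquad \kappa=\begin{cases}\kappa^*&\text{if }\beta\ge r/4,\\ \min_{k\ge1}\kappa_k&\text{if }\beta<r/4.\end{cases}\tag{2.1}$$

**Theorem 1** *Assume (A1) and (A2). For every $\alpha\in(0,1)$ there are a constant $A$ and tests $\phi_n$ such that*
$$\limsup_{n\to\infty}R_n(\phi_n,A\rho_n)\le\alpha .$$

The tests depend on $\beta$ and on the constants in the assumptions.

**Theorem 2** *Assume (A1)–(A3). For every $\alpha\in(0,1)$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_\phi R_n(\phi,c\rho_n)\ge1-\alpha .$$
*With $n^{-\kappa^*}$ in place of $\rho_n$, this holds even if $U_i$ is known to be standard exponential and independent of $X_i$.*

For $\beta<r/4$ we have $\kappa_1<\kappa^*$, so the threshold $r/4$ is sharp. Cross-multiplication shows that, for $k\ge2$,
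$$\kappa_k<\kappa_{k-1}\iff\beta(k-1)\{k(4\beta+r+2)+4\}<r.\tag{2.2}$$
Hence, for $r\ge1$, the minimizing index in (2.1) runs through all positive integers as $\beta$ decreases from $r/4$ to zero. The exponent $\kappa$ then tends to $2/(r+2)$. For $r=d$ this is the exponent of the DEA estimator, so the advantage of testing over estimation vanishes with the smoothness of the density.

**Remark 1** The exponents can be explained heuristically. A dent of depth $t$ has width at least $\sqrt t$ in the curved directions. There is room for $t^{-r/2}$ dents, and each removes about $\mu=nt^{1+r/2}$ firms. Suppose that a fraction $\theta$ of them is present, so that the distance from the model is $\theta t$. Fluctuations of the density of size $t^\beta$ can reproduce the first $k$ moments of the dents if $\theta\lesssim t^{k\beta}$. The next moment is lost in the noise if $t^{-r/2}\theta^2\mu^{k+1}\lesssim1$. Equality in both conditions gives $\theta t=n^{-\kappa_k}$.

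### 2.3 The Cobb–Douglas and translog models

The affine members of $\mathcal G$ satisfy (A1)–(A3) with $r=0$, and the quadratic members do so with $r=d$. In the homogeneous translog model the Hessian annihilates $(1,\dots,1)$, and $r=d-1$.

**Corollary 1** *For the Cobb–Douglas model the separation rate is $n^{-1}$, for all $d$ and $\beta$. For the translog model with $\beta=1$ it is $n^{-(d+4)/(2d+4)}$ if $d\le4$ and $n^{-8/(d+8)}$ if $d\ge4$. For the homogeneous translog model the same formulas hold with $d-1$ in place of $d$.*

Table 1: *Exponents for testing the translog model and for the DEA estimator.*

| $d$ | 1 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| Testing, $\beta\ge d/4$ | 5/6 | 3/4 | 7/10 | 2/3 | 5/8 | 3/5 |
| Testing, $\beta=1$ | 5/6 | 3/4 | 7/10 | 2/3 | 4/7 | 1/2 |
| DEA estimator | 2/3 | 1/2 | 2/5 | 1/3 | 1/4 | 1/5 |

## 3 A Finite Sample Test

The DEA estimator is
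$$\hat g(x)=\max\Big\{\sum\gamma_iY_i\ \Big|\ \sum\gamma_iX_i\le x,\ \sum\gamma_i=1,\ \gamma_i\ge0\Big\},$$
with $\max\emptyset=-\infty$. Firm $i$ is called efficient if $Y_i=\hat g(X_i)$. Let $N$ be the number of efficient firms with $X_i\in J$. For a function $q$ put
$$M(q)=\#\{i\mid X_i\in J,\ 0<\hat g(X_i)-Y_i\le q(X_i)-\hat g(X_i)\}.$$
This counts the inefficient firms whose inefficiency is at least doubled when $q$ replaces $\hat g$.

Let $M$ be the minimum of $M(q)$ over those $q\in\mathcal G_0$ that cover the data, meaning that $q(X_i)\ge Y_i$ for all $i$. Put $M=\infty$ if there is no such $q$. For a number $s\in(0,1)$ chosen in advance, we reject when
$$(1+s)^M(1-s)^N\ge1/\alpha.\tag{3.1}$$

**Theorem 3** *Let $\mathcal G_0$ be any family of concave nondecreasing functions, and let $g\in\mathcal G_0$. Suppose that, given $X_1,\dots,X_n$, the $U_i$ are independent and have nonincreasing densities on $[0,\infty)$. Then, for all $n$, $d$ and $s\in(0,1)$,*
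$$E\{(1+s)^{M(g)}(1-s)^N\mid X_1,\dots,X_n\}\le1 .$$
*Since $M\le M(g)$, the test (3.1) has level at most $\alpha$.*

The inputs may be fixed or discrete, and each firm may have its own density. Exponential, half-normal and uniform inefficiencies are all included. The conclusion also holds if the left side of (3.1) is averaged over a fixed distribution of $s$.

**Theorem 4** *Assume (A1) and $d\le4$, and take $s=n^{-d/(2d+4)}/4$. For every $\alpha\in(0,1)$ there is a constant $A$ such that, for all large $n$, the test (3.1) has power at least $1-\alpha$ at every $p\in\mathcal P_1$ and $g\in\mathcal G$ with*
$$\operatorname{dist}(g,\mathcal G_0)\ge An^{-(d+4)/(2d+4)}.$$

For the translog model, the last statement of Theorem 2 shows that no test with the level guarantee of Theorem 3 has a better rate.

**Remark 2** That the number of vertices of a convex hull measures the mass outside it goes back to Efron (1965). This fact underlies the unbiased estimators of Baldin and Reiß (2016), Reiß and Selk (2017) and Last and Molchanov (2022). In our test the reflected count gives a second measurement of the same mass, and the density cancels in the comparison. Transformations of Poisson points that depend on their convex hull were studied by Privault (2012).

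## 4 Proofs

The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities of Section 2.1. We write $h_+=\max(h,0)$ and $h_-=(-h)_+$. There is $u_0\in(0,1]$ such that $p(x,u)\ge a/2$ for $0\le u\le u_0$ and all $p\in\mathcal P_\beta$. We set $p(x,u)=0$ for $u<0$.

### 4.1 Proof of Theorem 1

We give four rejection rules, and the test rejects if any of them does. "With high probability" means with probability at least $1-\alpha/10$ for large $n$, uniformly in $(g,p)$. The constants $A_0,A_1,\dots$ depend on $\alpha$ and are chosen in this order, with $A$ last. Note that $\rho_n\ge1/n$.

*Step 1: removing the parameter.* Cut $I$ into finitely many equal cubes of diameter at most $1/(2K_0)$. Using the first half of the sample, put
$$\Delta(q)=\max_{\text{cubes}}\Big|\min_{X_i\in\text{cube}}\{q(X_i)-Y_i\}\Big|.$$
Let $\hat q$ minimize $\Delta$, up to $1/n$, over a countable uniformly dense subset of $\mathcal G_0$. If a cube is empty, let $\hat q$ be a fixed member of $\mathcal G_0$.

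Suppose that $g\in\mathcal G_0$. By (A1), on a cube containing a maximizer of $|\hat q-g|$, the difference $\hat q-g$ has constant sign and at least half its maximal modulus. Hence
$$\sup|\hat q-g|\le2\Delta(\hat q)+2\Delta(g)\le4\Delta(g)+2/n .$$
Since $\Delta(g)$ is the largest of finitely many minima of the $U_i$, this is at most $A_0/n$ with high probability.

We now condition on $\hat q$, write $\Pi=\Pi_{\hat q}$, and put $D=\hat q-A_0/n-g$. It suffices to distinguish the *null case* $-2A_0/n\le D\le0$ from the *alternative case* $\|D\|\ge(A-A_0)\rho_n$.

From the second half of the sample take a Poisson number of observations with mean $n'=n/4$. Enough observations are available with probability tending to one. The residuals $V_i=U_i+D(X_i)$ are observable, and we may treat $(X_i,V_i)$ as a Poisson process with intensity $n'p(x,v-D(x))$.

*Step 2: two coarse rules.* The first rule rejects if some $V_i<-2A_0/n$. It never rejects in the null case. As $D$ is bounded, the expected number of such points is at least $c(n\|D_-\|-2A_0)$. The rule therefore rejects with high probability if $\|D_-\|>A_1/n$.

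Let $b$ be half the distance from $J$ to the boundary of $I$, and let $J'$ be the closed $b$-neighbourhood of $J$. Put $T=n^{-1/(d+2)}$. Bounded concave functions are uniformly Lipschitz near $J'$. So if $\sup_{J'}D>T$, then $D>T/2$ on a whole cube of a grid with mesh $cT$. The second rule rejects if some cube of this grid inside $I$ contains no point with $V_i\le T/2$. In the null case this has probability at most $CT^{-d}\exp(-cnT^{d+1})\to0$.

In the alternative case we may thus assume that
$$\|D_-\|\le A_1/n,\qquad \sup_{J'}D\le T.\tag{4.1}$$

*Step 3: a local contrast.* Choose a bounded function $\psi$ supported on $[0,2]$, equal to $-1$ on $[0,1]$, and orthogonal to all polynomials of degree at most $\ell$. If $\beta\le1$, take $\psi=1$ on $(1,2]$. Put
$$R_\tau(x)=\int_0^2\psi(v)\,p(x,\tau v-D(x))\,dv .$$
Then $|R_\tau|\le C$, and for small $\tau$
$$\begin{aligned}|R_\tau(x)|&\le C\tau^\beta&&\text{if }D(x)\le0,\\ R_\tau(x)&\ge aD(x)/(2\tau)-C\tau^\beta&&\text{if }0<D(x)\le\tau,\\ R_\tau(x)&\ge-C\tau^\beta&&\text{for all }x,\text{ if }\beta\le1.\end{aligned}\tag{4.2}$$
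To see this, let $\tilde p$ extend $p(x,\cdot)$ to negative arguments by its Taylor polynomial of degree $\ell$ at zero. With $\tilde p$ in place of $p$ the integral is $O(\tau^\beta)$. Hence
$$R_\tau(x)=-\int_0^{D_+(x)/\tau}\psi(v)\,\tilde p(\tau v-D(x))\,dv+O(\tau^\beta).$$
The first two lines of (4.2) follow, since $\tilde p\ge a/2$ on $[-\tau,0]$. If $\beta\le1$, then $\tilde p$ is constant on the negative axis and $\int_0^z\psi\le0$ for all $z$. This gives the third line.

*Step 4: scales and orders.* Fix an even integer $\bar k\ge4$ with $\bar k\beta>d+1$, and put
$$\Lambda=2^{d\bar k+2},\qquad t_k=\rho_n^{1/(1+k\beta)},\qquad \gamma_k=k(r+2)/4-1-r/4 .$$
For large $n$ we have $2\Lambda T\le t_{\bar k}$. Let $t_*=n^{-2/(r+2)}$ if $\beta\ge r/4$, and $t_*=t_1$ otherwise. In both cases
$$t_*^{1+\beta}\le\rho_n,\qquad t_*/n\le\rho_n^2 .\tag{4.3}$$
For $\beta<r/4$ the second inequality follows from $\kappa\le\kappa_1\le(1+\beta)/(1+2\beta)$.

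Let $\mathcal T$ be the set of integer powers of 2 in $(t_*,2\Lambda T]$. We assign to each $\tau\in\mathcal T$ an order $k=k(\tau)\in\{2,\dots,\bar k\}$, even if $\beta>1$, such that
$$w(\tau):=\frac{\tau^{1+k\beta}+n^{-k/2}\tau^{-\gamma_k}}{\rho_n}\le2,\qquad\sum_{\tau\in\mathcal T}w(\tau)^{1/2}\le C.\tag{4.4}$$

If $\beta\ge r/4$, take $k=\bar k$. Then $w(\tau)=(\tau/t_k)^{1+k\beta}+(t_*/\tau)^{\gamma_k}$ with $\gamma_k>0$, and (4.4) follows by summing two geometric series.

If $\beta<r/4$, use the list $1,2,3,\dots,\bar k$ when $\beta\le1$, and the list $1,2,4,6,\dots,\bar k$ when $\beta>1$. For consecutive members $j<k$ of the list, put $k(\tau)=k$ on $(t_j,t_k]$. Here $\gamma_k>0$, since $r\ge1$. The same summation applies if $n^{-k/2}t_j^{-\gamma_k}\le\rho_n$, that is, if
$$\frac1\kappa\ \ge\ \frac2k\Big(1+\frac{\gamma_k}{1+j\beta}\Big).$$
For $k=j+1$ the right side equals $1/\kappa_j$. For $k=j+2$ we have $j\ge2$ and $\beta>1$, so $1+j\beta\ge(j+1)(1+\beta)/2$. The right side is then
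$$\frac2{j+2}+\frac{2j+r(j+1)}{2(j+2)(1+j\beta)}\le1+\frac r{4(1+\beta)}=\frac1{\kappa_1}.$$
This proves (4.4).

*Step 5: the U-statistics.* Put $\lambda=1/(2\Lambda+2K_0)$ and $c_0=\lambda b/(2\sqrt{d\Lambda})$. For $\tau\in\mathcal T$ and an integer $j\ge0$, form a grid of boxes with $r$ sides of length $c_02^{-j}\sqrt\tau$ in the range of $\Pi$ and $d-r$ sides of length $c_02^{-j}$ in its kernel. The boxes contained in $I$ are the $(\tau,j)$-cells. They have a common volume $|Q|$. Call a cell *regular* if $\tau/(4\Lambda)\le D\le\tau$ on it, and let $G(\tau,j)$ be the number of regular cells.

With $k=k(\tau)$ and $\mu=n'\tau|Q|$, define
$$S=\sum_Q\mu^{-k}\sum_{i_1,\dots,i_k\ \text{distinct}}\ \prod_{l=1}^k\psi(V_{i_l}/\tau)1\{X_{i_l}\in Q\},$$
$$B=|Q|^{-1}\tau^{k\beta}+|Q|^{-1/2}\mu^{-k/2}.$$
Let $R_Q$ be the average of $R_\tau$ over $Q$, and put $\bar S=\sum_Q|R_Q|^k$.

For a Poisson process with intensity measure $m$, the sum of $h^{\otimes k}$ over distinct $k$-tuples has mean $(\int h\,dm)^k$ and variance
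$$\sum_{l=1}^kl!\binom kl^2\Big(\int h\,dm\Big)^{2(k-l)}\Big(\int h^2dm\Big)^l;$$
see Last and Penrose (2018, Chapter 12). The term of $S$ belonging to $Q$ therefore has mean $R_Q^k$ and variance at most $C(\mu^{-k}+\mu^{-1}R_Q^{2k-2})$. The terms are independent, and $\sum R_Q^{2k-2}\le\bar S^{2-2/k}$ because $k\ge2$. Using the last line of (4.2) when $k$ is odd, we get
$$\bar S-CB\le ES\le\bar S,\qquad \operatorname{Var}S\le C(B^2+B^{2/k}\bar S^{2-2/k}).\tag{4.5}$$

The third rule rejects if $S>A_2\,2^jw(\tau)^{-1/2}B$ for some $(\tau,j)$. In the null case $\bar S\le CB$ by (4.2), so $ES^2\le CB^2$. The rejection probability is at most $CA_2^{-2}\sum_{\tau,j}4^{-j}w(\tau)$, which is small for large $A_2$.

In the alternative case (4.2) gives $\bar S\ge cG(\tau,j)$ for large $n$. Suppose that $G(\tau,j)>A_3\,2^jw(\tau)^{-1/2}B$ for one pair $(\tau,j)$. For large $A_3$, (4.5) shows that $ES\ge\bar S/2$, that $ES$ exceeds twice the threshold, and that $\operatorname{Var}S\le CA_3^{-2/k}\bar S^2$. The rule then rejects with high probability.

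By the definitions, $\tau^{1+r/2}B\le C2^{jd\bar k}w(\tau)\rho_n$. So we may assume in the alternative case that, for all $(\tau,j)$,
$$\Lambda^{-j}\tau^{1+r/2}G(\tau,j)\le CA_3\,2^{-j}w(\tau)^{1/2}\rho_n.\tag{4.6}$$

*Step 6: regular cells control the deep part of $D$.* We show that, under (4.1),
$$\int_JD\,1\{D>t_*\}\le C\sum_{\tau\in\mathcal T}\sum_{j\ge0}\Lambda^{-j}\tau^{1+r/2}G(\tau,j).\tag{4.7}$$
We use a point selection argument of the kind found in Poláčik, Quittner and Souplet (2007).

Take $x_0\in J$ with $D(x_0)>t_*$. Given $x_j$, put
$$\mathcal B_j=\{z\mid |z|\le b2^{-j-1},\ |\Pi z|^2\le D(x_j)\}.$$
If $D>\Lambda D(x_j)$ at some point of $x_j+\mathcal B_j$, call this point $x_{j+1}$. Otherwise stop. All these sets lie in $J'$, where $D\le T$, so the procedure stops at some $j$. As $\Lambda\ge4$,
$$D(x_0)\le\Lambda^{-j}D(x_j),\qquad|\Pi(x_j-x_0)|\le\sqrt{D(x_j)} .$$

By (A2) and the concavity of $g$, the function $F(z)=D(x_j+z)+K_0|\Pi z|^2/2$ is convex. On $\mathcal B_j$ it is at most $(\Lambda+K_0/2)D(x_j)$. From $(1+\lambda)F(0)\le F(\lambda z)+\lambda F(-z)$ we obtain
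$$D(x_j)/2\le D\le\Lambda D(x_j)\quad\text{on }x_j+\lambda\mathcal B_j .$$

Choose $\tau\in\mathcal T$ with $\Lambda D(x_j)\le\tau<2\Lambda D(x_j)$. By the choice of $c_0$, the $(\tau,j)$-cell containing $x_j$ lies in $x_j+\lambda\mathcal B_j$, so it is regular. Thus $D(x_0)\le\Lambda^{-j}\tau$, and $\Pi x_0$ is within $\sqrt\tau$ of the projection of a regular $(\tau,j)$-cell. For each cell, the points of $I$ with the latter property have volume at most $C\tau^{r/2}$. This proves (4.7).

By (4.4) and (4.6), the left side of (4.7) is at most $CA_3\rho_n$.

*Step 7: the shallow part.* Put $S_0=(n')^{-1}\sum_i\psi(V_i/t_*)1\{X_i\in J\}$. Its mean is $t_*\int_JR_{t_*}$. Its variance is at most $Ct_*/n\le C\rho_n^2$, by (4.3). In the null case $|ES_0|\le C\rho_n$. The fourth rule rejects if $S_0>A_4\rho_n$, which is unlikely in the null case for large $A_4$.

In the alternative case, (4.1)–(4.3) and Step 6 give
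$$ES_0\ge\frac a2\int_JD_+-C\int_JD\,1\{D>t_*\}-C\rho_n\ge\Big\{\frac a2(A-A_0-A_1)-CA_3-C\Big\}\rho_n .$$
For large $A$ the rule rejects with high probability. This completes the proof.

### 4.2 Proof of Theorem 2

If $r=0$, all members of $\mathcal G_0$ are affine. Take $p(x,u)=e^{-u}$, and compare $g_0$ with $g=g_0-\eta n^{-1}e^{-x_1}$. For large $n$ we have $g\in\mathcal G$ and $\operatorname{dist}(g,\mathcal G_0)\ge c\eta/n$. The total variation distance between the two samples is at most $\eta$. This proves the theorem for $r=0$.

For $r\ge1$ we use two priors with matching moments. This method is used by Lepski, Nemirovski and Spokoiny (1999) and, for Poisson mixtures, by Wu and Yang (2019). Here the moments are tensors of functions, and a jump has to be matched by Hölder functions.

Let $\mathcal H$ be the set of functions on $[0,\infty)$ that vanish on $[1,\infty)$ and have Hölder norm at most one. Let $\xi$ have a fixed infinitely differentiable density with support in $(1/2,3/4)$, and put $H_\xi(\zeta)=-1\{\zeta<\xi\}$.

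**Lemma 1** *Let $k=1$, or let $k\ge2$ and $k\beta<1$. For $0<\varepsilon\le1$ there is a discrete signed measure $\nu$ on $\varepsilon\mathcal H$, of total variation at most $C\varepsilon^{-k}$, such that*
$$\int\omega^{\otimes j}\,d\nu(\omega)=EH_\xi^{\otimes j}\quad\text{a.e. on }[0,1]^j,\qquad j=1,\dots,k.$$

*Proof.* Let $\chi$ be smooth, equal to one on $[0,3/4]$ and zero on $[1,\infty)$. Let $W$ have period 2 and equal $-1$ on $[-1,0)$ and $0$ on $[0,1)$. Its Fourier coefficients satisfy $|a_l|\le(1+|l|)^{-1}$, and $H_\xi(\zeta)=\chi(\zeta)W(\zeta-\xi)$ on $[0,1]$. With $\varphi(l)=Ee^{-\mathrm i\pi l\xi}$, we have the Fourier expansion
$$E\prod_{m=1}^jH_\xi(\zeta_m)=\sum_{l_1,\dots,l_j}\varphi(l_1+\dots+l_j)\prod_{m=1}^ja_{l_m}\chi(\zeta_m)e^{\mathrm i\pi l_m\zeta_m}.\tag{4.8}$$
The real and imaginary parts of $\chi(\zeta)e^{\mathrm i\pi l\zeta}$ have Hölder norm at most $C(1+|l|)^\beta$. Moreover
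$$\sum_{l_1,\dots,l_j}|\varphi(l_1+\dots+l_j)|\prod_{m=1}^j(1+|l_m|)^{\beta-1}<\infty .$$
For $j=1$ this holds because $\varphi$ decreases faster than any power. For $j\ge2$ we have $j\beta<1$, so the sequence $(1+|l|)^{\beta-1}$ is summable to the power $j/(j-1)$. Its $j$-fold convolution is then bounded, by Young's inequality, and $\varphi$ is summable.

Taking real parts, (4.8) is therefore a combination, with absolutely summable coefficients, of tensors $\omega_1\otimes\dots\otimes\omega_j$ with $\omega_m\in\mathcal H$. The left side is symmetric, so each tensor may be replaced by its symmetrization. This equals
$$\frac{j^j}{j!}\,E\Big\{\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_m\epsilon_m\omega_m\Big)^{\otimes j}\Big\},$$
where the $\epsilon_m$ are independent random signs. Since $\mathcal H$ is convex and symmetric, $EH_\xi^{\otimes j}=\int\omega^{\otimes j}d\nu_j$ for a finite discrete signed measure $\nu_j$ on $\mathcal H$.

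By the invertibility of Vandermonde matrices, there is a finitely supported signed measure $\sigma_j$ on $[0,1]$ with $\int z^md\sigma_j=1\{m=j\}$ for $m=1,\dots,k$. Let $\nu$ be the image of $\sum_j\varepsilon^{-j}\sigma_j\otimes\nu_j$ under $(z,\omega)\mapsto\varepsilon z\omega$. It has the stated properties. ∎

*Choice of scale.* Let $\eta>0$ be small. For the bound $n^{-\kappa^*}$ put
$$k=0,\qquad\nu=0,\qquad t=n^{-2/(r+2)},\qquad\theta=\eta t^{r/4}.$$
For the bound when $\beta<r/4$, let $k$ be the smallest minimizer in (2.1), and put
$$t=n^{-2(k+1)/\{k(4\beta+r+2)+2\}},\qquad\theta=\eta t^{k\beta}.$$
If $k\ge2$, (2.2) gives $k\beta<1$. It also gives $k\beta<r/4$, because $(k-1)(3k+4)\ge4k$. For every $k\ge1$ we may thus take $\nu$ from Lemma 1, with $\varepsilon=c_1t^\beta$ and a small constant $c_1$.

In both cases, with $\mu=nt^{1+r/2}$,
$$\mu\le1,\qquad t^{-r/2}\theta^2\mu^{k+1}=\eta^2,\qquad\theta\to0,\qquad\theta t^{-r/2}\to\infty,\tag{4.9}$$
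and $\theta t$ is $\eta$ times the rate to be proved.

*The priors.* Write $\Pi=\Pi_{g_0}$. Choose $m\asymp t^{-r/2}$ points $z_i$ in the middle half of $J$ whose projections are more than $2\sqrt{2K_0t}$ apart. Let $l_i$ be the tangent plane of $g_0$ at $z_i$. By (A2) and (A3),
$$|\Pi(x-z_i)|^2/(2K_0)\le l_i(x)-g_0(x)\le K_0|\Pi(x-z_i)|^2/2 .$$
Hence the strips $\mathcal S_i=\{x\in I\mid l_i-g_0\le t\}$ are disjoint and have volume at most $Ct^{r/2}$. The set $\{x\in J\mid l_i-g_0\le t/4\}$ has volume at least $ct^{r/2}$.

For functions $\omega_1,\dots,\omega_m$, each belonging to $\varepsilon\mathcal H$ or of the form $H_{\xi_i}$, put
$$f_\omega(x,y)=e^{y-g_0(x)}\Big\{1+\sum_i\omega_i\Big(\frac{l_i(x)-y}t\Big)\Big\},\qquad y\le g_0(x).$$
The $i$th term vanishes outside the cap $\{l_i(x)-t\le y\le g_0(x)\}$, which lies over $\mathcal S_i$. The total mass of $f_\omega$ is $Z=1+O(t)$. We call the cap a dent if $\omega_i=H_{\xi_i}$.

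The frontier $g$ of $f_\omega/Z$ is the minimum of $g_0$ and the planes $l_i-\xi_it$ of the dents. It belongs to $\mathcal G$ for large $n$. Where there is no Hölder perturbation, $p(x,u)=e^{g(x)-g_0(x)-u}/Z$. Elsewhere $p(x,\cdot)$ is $e^{-u}/Z$ times a factor that differs from one by at most $c_1$ in Hölder norm. Since $a<1<L$, we have $p\in\mathcal P_\beta$ for small $c_1$ and large $n$. If $k=0$, then $U$ is standard exponential and independent of $X$.

Let $\nu=\nu_+-\nu_-$. Draw the $\omega_i$ independently from
$$\pi_0=\theta\nu_++b_0\delta_0\qquad\text{or from}\qquad\pi_1=\theta\,\mathrm{Law}(H_\xi)+\theta\nu_-+b_1\delta_0,$$
where $b_0$ and $b_1$ make the total masses one. For small $\eta$ both are at least $1/2$.

Under $\pi_0$ the frontier is $g_0$. Under $\pi_1$ the number of dents lies between $m\theta/2$ and $2m\theta$ with probability tending to one. Then $\|g-g_0\|\ge c\theta t$, and $g=g_0$ outside a set of volume at most $C\theta$. For $q\in\mathcal G_0$ and large $n$, (A1) gives
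$$\|g-q\|\ge\|g_0-q\|-C\theta\sup|g_0-q|\ge\|g_0-q\|/2 .$$
Therefore $\|g-g_0\|\le3\|g-q\|$, and $\operatorname{dist}(g,\mathcal G_0)\ge c\theta t$.

*The distance between the mixtures.* We may replace the sample by a Poisson process with intensity $2nf_\omega$. Indeed, this process provides $n$ independent draws from $f_\omega/Z$ with probability tending to one uniformly. Under either prior the caps are independent, and the process outside them has the same law.

Fix a cap. Let $P$ be the Poisson law on it for $\omega=0$. Let $\lambda$ be the image of its intensity measure under $(x,y)\mapsto(l_i(x)-y)/t$. This is an absolutely continuous measure on $[0,1]$ of mass at most $C\mu$. The likelihood ratios $L_\omega$ with respect to $P$ satisfy $E_PL_\omega L_{\omega'}=\exp\int\omega\omega'd\lambda$. Hence
$$E_P\Big\{\int L_\omega\,d(\pi_1-\pi_0)\Big\}^2=\sum_{j\ge1}\frac{\theta^2}{j!}\int\Big(EH_\xi^{\otimes j}-\int\omega^{\otimes j}d\nu\Big)^2d\lambda^{\otimes j}.$$
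The terms with $j\le k$ vanish. For $j>k$ the difference in parentheses is bounded by $C$, because $\int\sup|\omega|^j\,d|\nu|\le C$. The sum is therefore at most $C\theta^2\mu^{k+1}$.

The null mixture has $P$-density at least $b_0\ge1/2$. So the chi-square divergence of the two mixtures on one cap is also at most $C\theta^2\mu^{k+1}$. By (4.9), the divergence for the whole process is at most $\exp(C\eta^2)-1$. For small $\eta$ the total variation distance is below $\alpha$, and the theorem follows.

### 4.3 Proof of Theorem 3

Fix the inputs, and regard all quantities as functions of $u=(U_1,\dots,U_n)\in[0,\infty)^n$. Put $e_i=g(X_i)-\hat g(X_i)$. Let $e_i^-\in[0,\infty]$ be the same quantity computed without firm $i$. We use three properties.

(i) $0\le e_i=\min(u_i,e_i^-)$. Indeed, $\hat g\le g$. Also, a combination that is feasible at $X_i$ and has $\gamma_i<1$ remains feasible when firm $i$ is removed and the weights are renormalized.

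(ii) $e_i$ is a minimum of finitely many functions of the form constant plus $\sum_j\gamma_ju_j$, one for each vertex of the set of feasible weights. It is therefore piecewise affine and 1-Lipschitz in the maximum norm.

(iii) $\hat g$ is the DEA estimator of the efficient firms alone. Indeed, a combination that gives weight to an inefficient firm can be strictly improved.

Define a map $\Phi$ by $\Phi_i(u)=u_i$ if $X_i\notin J$, and
$$\Phi_i(u)=u_i-s(2e_i-u_i)_+\qquad\text{if }X_i\in J.\tag{4.10}$$
By (i), $(1-s)u_i\le\Phi_i(u)\le u_i$. Solving (4.10) gives
$$u_i=\max\Big\{\Phi_i,\ \frac{\Phi_i+2se_i}{1+s}\Big\}.$$
If $\Phi(u)=\Phi(u')$, then (ii) yields $|u-u'|_\infty\le\frac{2s}{1+s}|u-u'|_\infty$, so $u=u'$. Thus $\Phi$ is injective and piecewise affine.

Since $e_i^-$ does not depend on $u_i$, the set where $u_i\in\{0,e_i^-,2e_i^-\}$ for some $i$ has measure zero. Off this set the group of efficient firms is locally constant. For $X_i\in J$ there are three cases:

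- If firm $i$ is efficient, then $\Phi_i=(1-s)u_i$.
- If it is counted by $M(g)$, that is, if $e_i<u_i\le2e_i$, then $\Phi_i=(1+s)u_i-2se_i$. By (iii), $e_i$ depends locally only on the efficient coordinates.
- Otherwise $\Phi_i=u_i$.

When the efficient firms are listed first, the Jacobian matrix is triangular. Hence
$$\det\Phi'(u)=(1+s)^{M(g)}(1-s)^N .$$
Let $f_i$ be the conditional density of $U_i$. It is nonincreasing, so $f_i(u_i)\le f_i(\Phi_i(u))$. By the change of variables formula,
$$\int\det\Phi'(u)\prod_if_i(u_i)\,du\le\int\det\Phi'(u)\prod_if_i(\Phi_i(u))\,du\le1 .$$
The statement about the level follows from Markov's inequality.

### 4.4 Proof of Theorem 4

Write $e=g-\hat g$, $t=n^{-2/(d+2)}$ and $v_n=n^{d/(2d+4)}$. Then $nt=v_n^2$, $s=1/(4v_n)$, and the assumed distance is at least $Av_n/n$. All stochastic orders below are uniform in $g\in\mathcal G$ and $p\in\mathcal P_1$. Let $J'$ be as in Section 4.1.

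*Step 1: the DEA error.* Let $\mathcal E$ be the event that $\sup_{J'}e\le u_0/8$. The function $g$ is Lipschitz near $J'$, and $\hat g$ is nondecreasing. So $\mathcal E$ occurs if each cube of a fixed, sufficiently fine grid contains a firm with $U_i\le u_0/16$. Hence $P(\mathcal E^c)\le C\exp(-cn)$.

On $\mathcal E$, the restriction of $\hat g$ to $J$ lies in a fixed class of uniformly bounded and uniformly Lipschitz concave functions. By Bronshtein (1976), for $\varepsilon\le1$ this class has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-d/2})$ elements.

Suppose that a net element $h$ is within $\varepsilon$ of $\hat g$. Then the region above $h+\varepsilon$ over $J$ is empty. On $\mathcal E$ it has probability at least $(a/2)\|(e-2\varepsilon)_+\|$. A union bound gives
$$P\{\mathcal E,\ n\|(e-2\varepsilon)_+\|>z\}\le\exp(C\varepsilon^{-d/2}-az/2),$$
and so $E1_{\mathcal E}\|(e-2\varepsilon)_+\|\le C\varepsilon^{-d/2}/n$. Taking $\varepsilon=t$ gives $E1_{\mathcal E}\|e\|\le Ct$. From $e^2=2\int_0^\infty(e-z)_+dz$ and $d\le4$ we also get
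$$E1_{\mathcal E}\|e^2\|\le Ct^2+\frac Cn\int_t^1z^{-d/2}dz\le Cv_n/n .$$

Now $N+M(g)$ counts the firms with $X_i\in J$ and $U_i\le2e_i^-$. Put $W=\sum_{X_i\in J}(2e_i-U_i)_+$. On $\mathcal E$ its $i$th term is at most $\min(e_i^-,1)1\{U_i\le2e_i^-\}$. Condition on the other $n-1$ firms, and apply the bounds above to them. Since $p\le L$, this gives
$$N+M(g)=O_P(v_n^2),\qquad W=O_P(v_n).\tag{4.11}$$

*Step 2: $M(g)$ is not much smaller than $N$.* Use the map (4.10) with $-s$ in place of $s$. It differs from the identity by a $3s$-Lipschitz map, and $3s<1$, so it is injective. Its Jacobian determinant is $(1-s)^{M(g)}(1+s)^N$.

On $\mathcal E$, the coordinates that move stay in $[0,u_0]$, where $\log p(x,\cdot)$ is uniformly Lipschitz. Their total displacement is $sW$. The change of variables of Section 4.3 now gives
$$E\{1_{\mathcal E}(1-s)^{M(g)}(1+s)^N\exp(-CsW)\}\le1 .$$
By Markov's inequality,
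$$\{N-M(g)\}\log(1+s)\le-M(g)\log(1-s^2)+CsW+O_P(1).$$
With (4.11) this yields
$$\{N-M(g)\}_+=O_P(v_n).\tag{4.12}$$

*Step 3: $M$ is much larger than $M(g)$.* Split $\mathcal G_0$ into the shells $R\le\|q-g\|<2R$, where $R=2^jAv_n/n$ and $j\ge0$. Fix a small $\delta\le1/8$. By (A1) and the Arzelà–Ascoli theorem, each shell contains a $\delta R$-net in the supremum norm whose size is bounded independently of $R$, $g$ and $n$. Take a net element $h$, and put $D=h-\delta R-g$.

Suppose first that $\|(D+2\delta R)_-\|>\delta R$. If some $q$ within $\delta R$ of $h$ covers the data, then so does $h+\delta R$. This has probability at most $\exp(-cn\delta R)$.

Otherwise $\|D_-\|\le3\delta R$ and $\|D_+\|\ge R/2$. Every $q$ within $\delta R$ of $h$ satisfies
$$M(q)\ge M(h-\delta R)=M(g)+M_+-M_- .$$
Here $M_+$ counts the inefficient firms in $J$ with $2e_i<U_i\le2e_i+D(X_i)$, and $M_-$ counts those with $2e_i+D(X_i)<U_i\le2e_i$.

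Condition on the indices and values of the efficient firms. By (iii), the other firms are independent, with density proportional to $p$ on $\{u>e(x)\}$. On $\mathcal E$ this set contains $J\times(u_0/8,u_0]$. It therefore has probability at least $c$, and it contains at least $cn$ firms with probability tending to one.

On these events $M_+$ is binomial with mean at least $c_2nR$, for a constant $c_2>0$, and $M_-$ is binomial with mean at most $C\delta nR$. Choose $\delta$ with $C\delta\le c_2/8$. By Chernoff's bound, $M_+-M_-\ge c_2nR/4$ except with conditional probability $2\exp(-cnR)$.

The exceptional probabilities, summed over all nets and shells, tend to zero. Hence $M-M(g)\ge cAv_n$ with probability tending to one.

Combining this with (4.11) and (4.12), the logarithm of the left side of (3.1) is
$$(M-N)\log(1+s)+N\log(1-s^2)\ge cA-O_P(1).$$
For large $A$ it exceeds $\log(1/\alpha)$ with probability at least $1-\alpha$. This completes the proof.
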